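# The Lifetime Cost of Partitioning a Sensor Network among Its Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum lifetime routing with $M$ sinks may scatter the data of one sensor over all of them. This paper studies how much lifetime remains if the network must run as $M$ disjoint single-sink networks, with at most $k$ successive partitions. We prove that the worst-case fraction of the optimal lifetime is exactly $1-(1-1/M)^k$. An algorithm based on maximum flows attains this fraction in every network. Networks in the plane under the first order radio model, with unequal batteries and rates, show that it cannot be raised. In general networks it is also the best polynomial-time approximation ratio, unless P = NP. For networks with symmetric links, equal batteries and transmission costs within a constant factor of each other, where receiving costs no more than sending, we prove that the worst-case fraction is $\Theta(\min\{1,k/\log M\})$. None of these bounds depends on the number of sensors.

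**Keywords:** sensor network, network lifetime, multiple sinks, network partition, lower bound

## 1. Introduction

Sensors run on batteries and spend much of their energy relaying data to a sink. Deploying several sinks spreads this work. Xue, Cui and Nahrstedt [12] showed how to compute a $(1-2\epsilon)$-approximation to the maximum lifetime of a network with $K$ sensors and $M$ sinks. Their algorithm, **AggregationForest**, shares time among $O(\epsilon^{-2}K\log K)$ forests.

Each forest may assign the sensors to the sinks differently. As noted in [12, Section 4], the sinks must then exchange data to reassemble the readings of a sensor. A simpler mode of operation gives each sink its own set of sensors, which relay only for one another. The RPL protocol works this way: within one instance, a node may have several parents but belongs to the routing graph of only one root [10]. This leads to two questions.

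- How far can the number of sensor-to-sink assignments in [12] be reduced while keeping a nearly optimal lifetime? How much is lost with a single assignment?
- Does the answer change when the sensors are nearly identical, as in the simulations of [12]?

It is not obvious that the loss is bounded in terms of $M$ at all. Assigning a relay to one sink takes it away from every sensor assigned to another, and this conflict can recur at each hop.

The contributions of this paper are as follows. First, we show that $k$ partitions always retain a fraction

$$\rho_k=1-(1-1/M)^k$$

of the optimal lifetime (Theorem 1). Second, we construct networks in the plane, with unequal batteries and rates, for which this is arbitrarily close to the best possible (Theorem 2). The worst-case number of assignments needed for a $(1-\epsilon)$-approximation, $\epsilon\le 1/2$, is therefore $\Theta(M\log(1/\epsilon))$. In general networks, exceeding $\rho_k$ by a constant is NP-hard even when measured against the best single partition (Theorem 3). Third, for networks with symmetric links, equal batteries and comparable link costs, we show that one partition loses a factor $\Theta(\log M)$ in the worst case, and we determine the loss for every $k$ up to a constant (Theorems 4 and 5).

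Section 2 formulates the problem. Section 3 gives the general algorithm, and Section 4 the matching lower bounds. Section 5 treats homogeneous networks. Section 6 discusses related work, and Section 7 concludes.

## 2. Model and problem formulation

### 2.1. Network model

We use the model of [12]. A network is a directed graph on a set $V$ of $K$ sensors and sinks $d^1,\dots,d^M$, where $M\ge2$. No link leaves a sink. Sensor $v$ has an energy reserve $E_v>0$ and a data rate $D_v\ge0$, and some rate is positive. Data are not compressed.

Sending one unit over link $(n,n')$ costs $c^t(n,n')>0$, and receiving one unit costs $c^r\ge0$. In the *first order radio model*,

$$c^t(n,n')=\alpha+\beta\,\delta_{nn'}^{\,m},\qquad c^r=\alpha, \tag{1}$$

where $\delta_{nn'}$ is the distance between the nodes. We assume (1) only where stated.

A *flow* $f$ is a nonnegative function on the links. We write $\partial f(v)=\mathrm{out}(v)-\mathrm{in}(v)$ for its net outflow at $v$. The flow has *duration* $T$ if $\partial f(v)=TD_v$ for every sensor. It is *feasible* if

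$$\sum_{n}c^t(v,n)f(v,n)+c^r\,\mathrm{in}(v)\le E_v,\qquad v\in V. \tag{2}$$

The optimal lifetime $T^*$ is the largest duration of a feasible flow. It is the value of a linear program.

We repeatedly use flow decomposition. If $\partial f\ge0$ at every sensor, then $f$ is a sum of flows on cycles and on simple paths ending at sinks, and the paths starting at $v$ carry $\partial f(v)$ in total. In particular, $T^*$ agrees with the path formulation of [12].

### 2.2. Problem formulation: Partitioned schedules

A *partition* divides the sensors into possibly empty parts $V_1,\dots,V_M$. We regard $d^q$ as a member of part $q$. A flow *respects* the partition if it uses only links with both ends in the same part. Inside a part it may split arbitrarily.

A *$k$-phase schedule* consists of flows $g_1,\dots,g_k$ with durations $\lambda_1,\dots,\lambda_k\ge0$, such that each $g_j$ respects some partition and $\sum_j g_j$ is feasible. Its lifetime is $\sum_j\lambda_j$. Table 1 collects the notation.

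*Table 1. Notation.*

| Notation | Description |
|---|---|
| $K$, $M$, $k$ | Numbers of sensors, sinks and phases |
| $E_v$, $D_v$ | Reserve and rate of sensor $v$ |
| $T^*$ | Optimal unrestricted lifetime |
| $T_k$ | Largest lifetime of a $k$-phase schedule |
| $\rho_k$ | $1-(1-1/M)^k$ |
| $h$ | $\lceil\log_2(M+1)\rceil$ |

## 3. Cut-based algorithm

### 3.1. Algorithm

The algorithm in Table 2 starts from any feasible flow and treats the sinks one at a time. The current sink draws as much of the flow as it can, taking at most a $1/M$ share of each sensor's data. It then receives the sensors on its side of a minimum cut. The cut ensures that these sensors need no outside relay, and that the remaining flow of the other sensors avoids them.

*Table 2. Algorithm for the $k$-phase problem.*

```
Split(f, a)                        (works on a copy of f)
1  U ← V, g ← 0
2  for q = 1 to M−1 do
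3     x ← maximum flow into d^q such that x ≤ f, 0 ≤ ∂x ≤ a on U,
          and x enters no other sink
4     V_q ← sensors of U with a residual path to d^q
5     add to g the paths of x that start in V_q
6     U ← U \ V_q
7     f ← f − x, restricted to links with tail in U
8  V_M ← U
9  add to g the paths of f, scaled down so that each v in U sends a_v
10 return g

PhaseSchedule(f, T, k)             (f has duration T)
1  for j = 1 to k do
2     λ_j ← T/M,  g_j ← Split(f, λ_j·D)
3     f ← f − g_j,  T ← T − λ_j
```

In Line 4, the residual graph has node set $U\cup\{d^q\}$. It has an arc from $n$ to $n'$ whenever $x(n,n')<f(n,n')$ or $x(n',n)>0$.

### 3.2. Analysis

**Lemma 1.** Let $a\ge0$, and suppose that $\partial f(v)\ge Ma_v$ for every sensor. Then **Split** returns a flow $g\le f$ that respects $V_1,\dots,V_M$ and has $\partial g=a$.

*Proof:* We maintain the following invariant at the start of round $q$. The current flow $f$ uses only links from $U$ to $U\cup\{d^q,\dots,d^M\}$, and

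$$\partial f(v)\ge(M-q+1)a_v,\qquad v\in U.$$

It holds for $q=1$. In round $q$, the maximality of $x$ and the definition of $V_q$ give three facts.

1. $\partial x(v)=a_v$ for $v\in V_q$, since otherwise $x$ could be augmented from $v$.
2. $x=0$ on every link from $V_q$ to $U\setminus V_q$.
3. $x=f$ on every link from $U\setminus V_q$ to $V_q\cup\{d^q\}$.

By facts 1 and 2, the paths added in Line 5 stay in part $q$ and carry $a_v$ from each $v\in V_q$. By fact 3, the flow formed in Line 7 does not enter part $q$. At a remaining sensor $v$, subtracting $x$ lowers the net outflow by at most $a_v$, and deleting incoming links cannot lower it. The invariant is therefore preserved.

After round $M-1$, the flow lies in part $M$ and has $\partial f\ge a$ there, so Line 9 is possible. The $M$ pieces of $g$ use disjoint sets of links, and each is bounded by the original flow. □

**Theorem 1.** In every network, $T_k\ge\rho_kT^*$. Given any feasible flow $f$ of duration $T$, **PhaseSchedule** finds a $k$-phase schedule of lifetime $\rho_kT$ with $\sum_jg_j\le f$, using $k(M-1)$ maximum flow computations.

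*Proof:* By Lemma 1, each phase removes a flow that respects a partition and has $1/M$ of the current duration. What remains after $j$ phases is a nonnegative flow of duration $(1-1/M)^jT$. Hence the phases last $\rho_kT$ in total. Their sum is at most $f$, so it satisfies (2). □

Applied to an optimal solution of the linear program, the algorithm gives lifetime $\rho_kT^*$. Applied to the output of **AggregationForest**, it gives at least $(1-2\epsilon)\rho_kT^*$.

## 4. Lower bounds

### 4.1. Packing the phases

Suppose that a sensor can deliver only $p_q$ time units' worth of data to sink $d^q$. Then the phase durations must fit into bins of sizes $p_1,\dots,p_M$. We use many such sensors, with size vectors from

$$\mathcal P_N=\Big\{\big(x,\dots,x,\,1-(M-1)x\big)\ :\ x=\tfrac{i}{MN},\ i=1,\dots,N\Big\}.$$

**Lemma 2.** Let $\lambda_1,\dots,\lambda_k\ge0$ and $\eta\ge0$. Suppose that for every $p\in\mathcal P_N$, the numbers $\lambda_j$ exceeding $\eta$ can be placed in $M$ bins so that bin $q$ holds at most $p_q+\eta$. Then

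$$\sum_j\lambda_j\le\rho_k+1/N+k\eta.$$

*Proof:* Replace each $\lambda_j$ by $\max\{\lambda_j-\eta,0\}$. The sum drops by at most $k\eta$, and each nonempty bin loses at least $\eta$. So it suffices to treat $\eta=0$.

Sort the numbers so that $\lambda_1\ge\dots\ge\lambda_k$, and put $r_j=1-\lambda_1-\dots-\lambda_j$. The choice $x=1/M$ shows that $\lambda_j\le1/M$ and $r_j\ge0$. We claim that

$$M\lambda_j\le r_{j-1}+1/N. \tag{3}$$

This is clear if $\lambda_j\le1/(MN)$. Otherwise, take the largest admissible $x<\lambda_j$, so that $x\ge\lambda_j-1/(MN)$. All of $\lambda_1,\dots,\lambda_j$ must lie in the last bin. Thus $\lambda_j\le r_{j-1}-(M-1)x$, which gives (3).

By (3), $r_j+1/N\ge(1-1/M)(r_{j-1}+1/N)$. Iterating from $r_0=1$ gives $1-r_k\le(1+1/N)\rho_k$. □

### 4.2. A tight example in the plane

Routes from many sensors to the same sinks have to cross in the plane, and data could change routes at a crossing. We prevent this by giving the routes of different sensors very different hop lengths and rates.

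**Theorem 2.** Fix $\alpha\ge0$, $\beta>0$ and $m>1$. For all $M\ge2$, $k\ge1$ and $\epsilon>0$, there is a network in the plane with costs (1), unlimited transmission range, and unequal reserves and rates, in which $T_k\le(\rho_k+\epsilon)T^*$.

*Proof:* First take $\alpha=0$ and $\beta=1$. Fix a large $N$, a small $\eta>0$ and $M$ distinct sink positions.

*Construction.* For each $p\in\mathcal P_N$ in turn, we add a *star*. Its hub $u$ is a new point such that each segment $ud^q$ contains no earlier sensor and no other sink. Divide segment $q$ into $n$ steps of length $s_q$. At each of its $n-1$ interior division points, put a relay with rate $0$ and reserve $Dp_qs_q^m$. The hub has rate $D$ and reserve $D\sum_qp_qs_q^m$. Sending $Dp_q$ along segment $q$ in every star shows that $T^*\ge1$.

The parameters $n$ and $D$ depend on the star. Choose $r>0$ so that every earlier sensor is farther than $r$ from the new segments, and so that the closed disc $B_q$ of radius $r$ about $d^q$ meets no new segment except the $q$th. Choose $0<\ell<r$ with $r/(r-\ell)\le1+\eta/3$. The total reserve of the star is

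$$Dn^{1-m}\sum_qp_q\,|u-d^q|^m.$$

Choose $n$ so large that this is at most $\eta D\ell^m/3$. These choices do not depend on any rate.

Once all positions are fixed, all link costs have a common positive lower bound. We can therefore make the rates $D$ decrease so quickly that, for each star of rate $D$, the sensors of all later stars can transmit at most $\eta D/3$ in total.

*Data delivered to one sink.* Take a $k$-phase schedule and decompose its flows. Consider the paths from a hub $u$ of rate $D$ to $d^q$. Those visiting a later star carry at most $\eta D/3$. Those in which a sensor of the star of $u$ makes a hop of length at least $\ell$ also carry at most $\eta D/3$.

Every other path stays in the star of $u$, because earlier sensors are more than $\ell$ away. All its hops are shorter than $\ell$. The hub lies outside $B_q$, and after its last entry into $B_q$ the path still has to travel at least $r-\ell$. It does so by hops of length at least $s_q$, made by relays of segment $q$ inside $B_q$.

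Each unit of data thus costs these relays at least $(r-\ell)s_q^{m-1}$. There are at most $r/s_q$ of them, with total reserve at most $Dp_qrs_q^{m-1}$. Hence these paths carry at most $Dp_qr/(r-\ell)\le D(p_q+\eta/3)$.

Altogether, $u$ delivers at most $D(p_q+\eta)$ to $d^q$. The phases that put $u$ in part $q$ therefore last at most $p_q+\eta$ in total. Lemma 2 gives $T_k\le\rho_k+1/N+k\eta$.

*General $\alpha$ and $\beta$.* Multiply all coordinates by $\sigma$ and all reserves by $(1+\eta)\beta\sigma^m$. A sensor receives no more than it sends. For large $\sigma$, its energy use is therefore between $\beta\sigma^m$ and $(1+\eta)\beta\sigma^m$ times the old value. We still have $T^*\ge1$, while $T_k$ grows by a factor of at most $1+\eta$. Taking $N$ large and $\eta$ small completes the proof. □

The proof uses only that a hub sends its own data to one sink in each phase. It remains valid if relays may serve all sinks at once. In the worst case, then, keeping the parts disjoint costs nothing beyond giving each source a single sink.

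**Corollary 1.** For $0<\epsilon<1$, the least $k$ such that $T_k\ge(1-\epsilon)T^*$ in every network with $M$ sinks is

$$\left\lceil\frac{\ln(1/\epsilon)}{\ln\big(M/(M-1)\big)}\right\rceil.$$

*Proof:* By Theorems 1 and 2, the guarantee holds exactly when $\rho_k\ge1-\epsilon$. □

### 4.3. Hardness of approximation

Theorem 2 leaves open whether an algorithm can do better on networks that have a good partition. The next result rules this out.

**Theorem 3.** Fix $M\ge2$, $k\ge1$ and $0<\epsilon<1-\rho_k$. For networks with arbitrary reserves and rates, it is NP-hard to distinguish $T_1\ge1$ from $T_k\le\rho_k+\epsilon$. This holds even with symmetric links between sensors, $c^t\equiv1$ and $c^r=0$.

*Proof:* We reduce from the satisfiability of a CNF formula with $n$ variables. Choose $N$ and a rational $\eta>0$ with $1/N+k\eta\le\epsilon$. For each $p\in\mathcal P_N$, create a hub with rate and reserve $1$, and attach $M$ branches to it.

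Branch 1 is one sensor of reserve $p_1$, adjacent to the hub and to $d^1$. For $q\ge2$, branch $q$ contains the following sensors.

- Connectors $z_0,\dots,z_n$, each of reserve $p_q$. The hub is adjacent to $z_0$, and $z_n$ is adjacent to $d^1$.
- Two literal sensors for each variable $i$. Both are adjacent to $z_{i-1}$, $z_i$ and $d^q$.
- One sensor for each clause, with rate and reserve $2/\eta$, adjacent to the literals of that clause.

Only hubs and clauses have positive rates. The reserve of a literal is one plus the total rate of the clauses in its branch.

Suppose that the formula has a satisfying assignment. In each branch $q\ge2$, put the clauses and true literals in part $q$. Put all other sensors in part 1. Each clause sends its data through a true literal. Each hub sends $p_q$ through branch $q$ to $d^1$, using the connectors and false literals when $q\ge2$. Hence $T_1\ge1$.

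Now suppose that the formula is unsatisfiable, and consider a phase longer than $\eta$. A clause of branch $q$ produces more than 2 units in this phase. Its paths to sinks other than $d^q$ pass through $z_0$ or $z_n$, which together can transmit at most 2 units. So every clause of branch $q$ lies in part $q$, and so does at least one of its literals.

Consider a path of the hub's data in this phase whose first hop enters branch $q\ge2$. The path is simple, so it ends at $d^q$ or reaches $d^1$ through $z_n$. In the second case it lies in part 1 and avoids the clauses. It then contains a literal of every variable, so no variable has both literals in part $q$. Making the literals in part $q$ true would satisfy the formula, a contradiction.

Thus, for every $q$, the hub's data entering branch $q$ end at $d^q$. If a phase longer than $\eta$ puts the hub in part $q$, all its data in that phase pass through the first sensor of branch $q$. Such phases last at most $p_q$ in total. Lemma 2 gives $T_k\le\rho_k+\epsilon$. □

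For fixed $M$ and $k$, the ratio $\rho_k$ of Theorem 1 is therefore the best possible in polynomial time, unless P = NP.

## 5. Homogeneous networks

Call a network *$\kappa$-homogeneous* if links between sensors are symmetric, all reserves equal $E$, and for some $c>0$,

$$c^r\le c\le c^t(n,n')\le\kappa c\quad\text{on every link.}$$

The rates may differ. The simulated networks of [12] have $\kappa<1.02$. We first group the sensors into binary trees of light clusters, and then partition these trees.

### 5.1. Clustering

A *cluster* is a set of sensors that induces a connected subgraph. For a supply vector $b$, we write $b(X)=\sum_{v\in X}b_v$.

**Lemma 3.** Suppose that links between sensors are symmetric. Let $f$ be a flow with $\partial f=b\ge0$ and $\mathrm{out}(v)\le1$ at every sensor. In polynomial time, one can find disjoint clusters covering all sensors with $b_v>0$, and arrange them in a rooted forest, so that:

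1. every cluster $X$ has $b(X)\le3$;
2. every leaf is adjacent to a sink;
3. every other cluster has exactly two children, both adjacent to it.

*Proof:* During the construction a cluster is *free*, *open* or *closed*. A closed cluster that is not adjacent to a sink owns one *request* for each child it still lacks. A request has the same neighbors as its owner.

We maintain a flow between adjacent nodes, where the nodes are the free clusters, open clusters, requests and sinks. Parallel arcs are combined. The invariants are:

- (I1) A request receives nothing and sends exactly 1.
- (I2) A free or open cluster $X$ has $\mathrm{out}(X)\ge\mathrm{in}(X)+b(X)$.
- (I3) A free cluster has $\mathrm{out}(X)\le1$.
- (I4) An open cluster has $b(X)\le3$, and its inflow, if any, comes from a single request.

Initially each sensor is a free cluster, and the flow is $f$.

We also use an auxiliary graph. Omit the sinks, and replace each free cluster $Y$ by a node $Y^-$ that takes its incoming arcs and a node $Y^+$ that takes its outgoing arcs. The arcs with positive flow are called *ordinary*. Add an *inner* arc from $Y^-$ to $Y^+$.

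Repeatedly apply the first of the following rules that is applicable.

**R1.** If an open cluster $X$ is adjacent to a sink or has $\mathrm{out}(X)\ge2$, close it. If a request feeds $X$, make $X$ a child of the request's owner, and delete that request with all its flow. If $X$ is not adjacent to a sink, give it two requests, each of which takes over one unit of its outflow. Delete all other flow leaving $X$.

**R2.** Suppose that an open cluster has no inflow and sends to at most one node. If it sends nothing, its supply is zero, and we discard it. Otherwise the receiving node is a free cluster, and we merge the two into a free cluster.

**R3.** If a free cluster has no inflow, or receives only from one request, declare it open. If it receives only from one open cluster, merge the two into an open cluster.

**R4.** Suppose that the auxiliary graph has a cycle that traverses all its inner arcs forward, and its ordinary arcs in either direction. We may assume that some ordinary arc is traversed forward: one follows each inner arc, and a cycle without inner arcs can be reversed. Decrease the flow on the forward ordinary arcs and increase it on the backward ones by the same amount, until some flow vanishes.

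*The invariants are preserved.* Rule R1 can only lower the inflow of the remaining clusters. The merges preserve (I2), because net outflows and supplies add. In R2, the outflow of the free cluster is unchanged. In R3, the free cluster has supply at most 1, and the open one has supply less than 2 because R1 does not apply. Rule R4 preserves every net outflow, creates no arc, and does not raise the outflow of a free cluster.

*Some rule applies while a free or open cluster exists.* Suppose not. Since R4 fails, the ordinary arcs form an undirected forest. For the same reason, shrinking each of its trees leaves no loop or directed cycle of inner arcs. Hence some tree $Q$ is entered by no inner arc, which means that it contains no node $Y^+$.

Since R3 fails, each $Y^-$ in $Q$ has at least two incoming arcs. By (I2) and (I3), each of these carries less than 1. Since R1 and R2 fail, each open cluster in $Q$ also has degree at least two. Each request has degree at least one, by (I1).

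A leaf of $Q$ must therefore be a request that sends its whole unit along one arc. This arc leads to an open cluster $X$. Then $\mathrm{out}(X)\ge1$, so $X$ has at least two outgoing arcs. Deleting all leaves of $Q$ thus gives a nonempty forest of minimum degree at least two, which is impossible.

*Termination.* Rules R1–R3 decrease $2\cdot\#\text{free}+\#\text{open}$, so they are applied at most $2K$ times. Rule R4 removes an arc, so it is applied $O(K^2)$ times in a row at most. At the end no free or open cluster remains, and by (I1) no request remains either. Every closed cluster not adjacent to a sink therefore has two children. A cluster has at most one parent, which was closed before it, so the result is a rooted forest. □

### 5.2. Analysis

**Theorem 4.** In every $\kappa$-homogeneous network,

$$T_k\ge\frac{k}{72\,\kappa\,(k+h)}\,T^*,\qquad h=\lceil\log_2(M+1)\rceil.$$

Such a schedule can be found in time polynomial in $k$ and the size of the network.

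*Proof:* Measure data in units of $E/c$. An optimal flow then has $\mathrm{out}(v)\le1$ at every sensor, so Lemma 3 applies with $b=T^*D$.

First let $k=2^\tau$. We construct $k$ phases of duration $T^*/3$ and scale them down at the end. Each cluster produces at most one unit per phase. Index the phases by bit strings of length $\tau$, and put $H=\tau+h$. Call a cluster an *anchor* if its depth is a multiple of $H$. The *block* of an anchor consists of the anchor and its descendants at relative depth less than $H$.

*Routing in phase $j$.* Working upward from the leaves, we give each anchor $A$ a part and a *trunk*. Descend from $A$, choosing children according to the bits of $j$ and stopping early at a leaf. Let $Z$ be the cluster reached.

- If the subtree of $Z$ has a leaf in the block of $A$, the trunk is the path from $A$ to that leaf. It joins the part of a sink adjacent to the leaf and sends all its data there.
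- Otherwise, $Z$ has $2^h>M$ descendants that are anchors at depth $H$ below $A$. Two of them lie in the same part. The trunk consists of the paths from $A$ to these two anchors, excluding the two anchors, and it joins their part. Data move down the trunk and are halved where the paths separate.

A leaf outside the trunks joins an adjacent sink and sends its data there. Any other cluster outside the trunks sends all its data to one child and joins that child's part. The child is an anchor or is itself outside the trunks. We specify the choice of child below.

Data cross each cluster along a simple path inside it. Sensors in no cluster carry nothing and may join any part. Each phase therefore respects a partition, and no sensor sends more than its cluster does.

*Local load.* Call data *local* while they are in the block that produced them. Data only move downward. In one phase, a cluster at relative depth $i$ therefore sends at most $i+1\le H$ local units.

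If $i\le\tau$, the cluster is on the trunk in at most $k2^{-i}$ phases. If $i>\tau$, it is on the trunk in at most one. Since $(i+1)2^{-i}\le1$, its local load over these phases is at most $k+H$.

Let $L(X)$ be the load of $X$ over the phases in which it is off the trunk. All of this load is local. Working downward, we let $X$ go through these phases in order, each time choosing the child to which it has so far sent less of this load. Each child then receives at most $(L(X)+H)/2$ of it. A cluster off the trunk receives nothing from a parent on the trunk. Hence a child $Y$ in the same block satisfies

$$L(Y)\le k+\frac{L(X)+H}{2}.$$

Anchors have $L=0$, so $L\le2k+H$ everywhere. The total local load of any cluster is thus at most $W=3k+2H$.

*Total load.* Let $I(A)$ be the total amount entering anchor $A$ from its parent. In each phase these data follow the trunk, and at most half of them reach any one anchor $A'$ at depth $H$ below $A$. Hence

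$$I(A')\le W+I(A)/2.$$

Roots have $I=0$, so $I\le2W$ everywhere. Using $\tau\le k/2$, we find that every sensor sends at most

$$3W=9k+6\tau+6h\le12k+6h.$$

A sensor receives no more than it sends, so it spends at most $2\kappa(12k+6h)E$. Dividing all durations by $2\kappa(12k+6h)$ gives a feasible schedule of lifetime

$$\frac{k}{36\,\kappa\,(2k+h)}\,T^*.$$

For general $k$, use the largest power of two not exceeding $k$. It is at least $k/2$, which gives the stated bound. □

**Theorem 5.** For every $M\ge2$ there is a 1-homogeneous network with equal rates in which $T_k\le(2k/h)\,T^*$ for all $k$.

*Proof:* Take a complete binary tree with $h$ levels of unit-rate sensors. It has $2^{h-1}\le M$ leaves. Join each leaf to its own sink, and leave any other sinks isolated. If every sensor splits its data equally between its children, each sends at most 2 and receives at most 1 per unit time. Thus $T^*\ge E/(2c+c^r)$.

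In a phase of positive duration, the part of the root contains the $h$ sensors on the path to its sink. All their data pass through one leaf. Per unit time, this leaf sends at least $h$ and receives at least $h-1\ge h/2$. The phase therefore lasts at most $(2/h)E/(2c+c^r)\le(2/h)T^*$. □

Since $T_k\le T^*$ always holds, the worst-case value of $T_k/T^*$ for fixed $\kappa$ is $\Theta(\min\{1,k/\log M\})$.

## 6. Related works

Our model is that of [12]. A basic optimal solution of its forest linear program uses at most $K$ forests, and hence at most $K$ partitions. Hou, Shi and Sherali [6] require each source to choose one base station, allow shared relays, and give a heuristic. Wu et al. [11] construct a single long-lived forest for several base stations, in a model where relays fuse the data they receive.

The closest guarantee we know concerns confluent flows, in which each node has one next hop. For equal node capacities, Chen et al. [2] round any flow to a confluent one with congestion $1+\ln\Delta$, where $\Delta$ counts the capacitated terminal nodes. Here those are the sensors adjacent to a sink, so $\Delta$ can be of order $K$ even when $M=2$. Their result also covers directed graphs. For symmetric links, Theorem 4 replaces $\Delta$ by $M$ by splitting flow within the parts. Theorem 5 is a tree example of the kind familiar from confluent flows.

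For unequal capacities, Shepherd and Vetta [8] prove polynomial inapproximability for confluent flow problems. Debgupta, Morell and Skutella [3] obtain transshipments that are confluent for each sink separately, but the flows of different sinks may share nodes. Table 3 compares the lifetime guarantees.

*Table 3. Comparison of guarantees, with $\kappa$ fixed in the homogeneous case.*

| Method | Networks | Partitions | Fraction of $T^*$ |
|---|---|---|---|
| AggregationForest [12] | General | $O(\epsilon^{-2}K\log K)$ | $1-2\epsilon$ |
| Basic optimal solution | General | $K$ | $1$ |
| Theorems 1 and 2 | General | $k$ | $1-(1-1/M)^k$, tight |
| Confluent rounding [2] | Homogeneous | $1$ | $\Omega(1/(1+\log\Delta))$ |
| Theorems 4 and 5 | Homogeneous | $k$ | $\Theta(\min\{1,k/\log M\})$ |

Several of our tools have earlier sources. The merging of nodes and the cycles of rule R4 adapt the contractions and sawtooth cycles of [2] and of Donovan et al. [4]. Extracting branching trees from an expanding graph, as in Lemma 3, goes back to Benjamini and Schramm [1]. The choice of trunks is a standard Ramsey argument on trees; see [7]. The branch in Theorem 3 resembles the reductions used for disjoint connected subgraphs [9]. The use of unequal capacities to force a route appears in [5,8].

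## 7. Conclusion

This paper determines how far the number of sensor-to-sink assignments in maximum lifetime routing can be reduced. With arbitrary reserves and rates, $k$ partitions retain exactly $1-(1-1/M)^k$ of the lifetime in the worst case, and no polynomial-time algorithm has a better ratio unless P = NP. In homogeneous networks with fixed $\kappa$, the fraction is $\Theta(\min\{1,k/\log M\})$. We have not determined the worst case for equal reserves when links are asymmetric or transmission costs vary widely. Theorem 1 applies to such networks but may not be tight for them.

## References

[1] I. Benjamini and O. Schramm, Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant, *Geometric and Functional Analysis* 7 (1997) 403–419.

[2] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, (Almost) tight bounds and existence theorems for single-commodity confluent flows, *Journal of the ACM* 54(4) (2007).

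[3] S. Debgupta, S. Morell and M. Skutella, Unsplittable transshipments, arXiv:2602.07230 (2026).

[4] P. Donovan, F.B. Shepherd, A. Vetta and G. Wilfong, Degree-constrained network flows, in: *Proc. of STOC* (2007).

[5] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd and M. Yannakakis, Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems, *Journal of Computer and System Sciences* 67(3) (2003).

[6] Y.T. Hou, Y. Shi and H.D. Sherali, Optimal base station selection for anycast routing in wireless sensor networks, *IEEE Trans. on Vehicular Technology* 55(3) (2006).

[7] J. Pach, J. Solymosi and G. Tardos, Remarks on a Ramsey theory for trees, *Combinatorica* 32 (2012).

[8] F.B. Shepherd and A. Vetta, The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems, arXiv:1504.00627 (2015).

[9] P. van 't Hof, D. Paulusma and G.J. Woeginger, Partitioning graphs into connected parts, *Theoretical Computer Science* 410 (2009).

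[10] T. Winter, P. Thubert et al., RPL: IPv6 routing protocol for low-power and lossy networks, RFC 6550 (2012).

[11] Y. Wu, Z. Mao, S. Fahmy and N.B. Shroff, Constructing maximum-lifetime data-gathering forests in sensor networks, *IEEE/ACM Trans. on Networking* 18(5) (2010).

[12] Y. Xue, Y. Cui and K. Nahrstedt, Maximizing lifetime for data aggregation in wireless sensor networks, *Mobile Networks and Applications* 10 (2005) 853–864.
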